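\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{assum}{Assumption}
\newcommand{\sk}[1]{[#1]_{\times}}
\newcommand{\Tr}{{\rm Tr}}
\newcommand{\I}{\mathbf{I}_{3}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Mb}{\overline{\mathbf{M}}}

\begin{document}

\title{A Short Stability Proof for a Geometric Stochastic Navigation Filter
with Bounded Transformed Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the stochastic filter on $\mathbb{SE}_{2}(3)$ by which
Hashim, Abouheaf, and Abido estimate attitude, position, and linear velocity.
Their theorem states that, along a bounded trajectory and given bounded
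transformed errors, the prescribed performance is met and all closed loop
errors are almost semi-globally uniformly ultimately bounded. A short proof is
obtained by subtracting the position error from the velocity error and applying
It\^o's formula to the norm of the difference. It covers all positive gains and
all moments. The hypothesis on the transformed errors, read as a deterministic
bound, is then shown to exclude nondegenerate white noise. A separate theorem
removes that hypothesis and gives a mean square bound, provided that the
attitude boundary starts below an explicit threshold and the initial covariance
estimate is nonnegative.
\end{abstract}

\section{Introduction}

\IEEEPARstart{V}{ehicles} without GPS must recover their attitude, position,
and linear velocity from onboard sensors, typically a noisy inertial
measurement unit (IMU) and a vision unit that observes known features. The
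three unknowns form one element of the Lie group $\mathbb{SE}_{2}(3)$.
Estimators built on this group include the invariant extended Kalman filter
\cite{BB}, deterministic hybrid observers \cite{WT}, and nonlinear stochastic
observers \cite{ACC}. Hashim, Abouheaf, and Abido \cite{HAA} combined a
stochastic observer with the prescribed performance method \cite{BR}, which
replaces each constrained error by a transformed error that diverges at a
shrinking boundary. Their main result \cite[Theorem 1]{HAA} assumes that the
transformed errors are bounded. It concludes that the attitude and position
errors respect the boundaries, and that all closed loop errors are almost
semi-globally uniformly ultimately bounded (SGUUB).

The proof in \cite{HAA}, the only one known to the present author, follows the
scheme of \cite{ACC}. It treats all errors at once through a Lyapunov function
with five terms, among them an exponential term and a quartic cross term. It
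requires a lower bound on the attitude innovation, the positivity of two
matrices, and several gain conditions, some of which involve the current
attitude error. A similar matrix condition appears in the later analysis of a
related filter \cite{UWB}.

These steps can be avoided. The hypothesis already bounds the attitude error,
the position error $x$, and the input of the covariance estimator. Only the
velocity error $v$ remains, and its own equation has no damping term. However,
$v$ appears in the derivative of $x$, so that $z=v-x$ obeys a stable first
order equation with bounded forcing. This substitution is Luenberger's
reduced-order observer coordinate \cite{Lue}, used here only for analysis. The
underlying principle is Landau's \cite{Lan}: a bounded function with a bounded
second derivative has a bounded first derivative. The centered position error
and the cascade form of the error equations appear in \cite{WT}.

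For a bounded true trajectory and bounded noise intensity,
\begin{enumerate}
\item[1)] the theorem of \cite{HAA} is proved under its own hypothesis, for all
positive gains and all moments (Theorem \ref{thm:main}),
\item[2)] that hypothesis, read as a deterministic bound, is shown to fail
under nondegenerate white noise (Proposition \ref{prop:white}), and
\item[3)] almost sure prescribed performance and mean square boundedness are
proved without it, given noncollinear features, an attitude boundary below an
explicit threshold, and a nonnegative initial covariance estimate
(Theorem \ref{thm:free}).
\end{enumerate}
Item 1) is the simplified proof. It does not use items 2) and 3), which go
beyond the statement in \cite{HAA}.

Section \ref{sec:prelim} fixes the notation. Section \ref{sec:problem}
describes the model and the errors, and Section \ref{sec:ppf} the performance
boundaries. Section \ref{sec:filter} recalls the filter and gives the short
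proof. Section \ref{sec:white} examines the hypothesis, and
Section \ref{sec:concl} closes the paper.

\section{Preliminary Material}\label{sec:prelim}

The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector and the
Frobenius norm of a matrix. For $y,u\in\mathbb{R}^{3}$, let
$\sk{y}u=y\times u$. For $A\in\mathbb{R}^{3\times3}$, define
$\Upsilon(A)\in\mathbb{R}^{3}$ by $\sk{\Upsilon(A)}=\frac12(A-A^{\top})$. Then
\begin{equation}
u^{\top}\sk{y}u=0,\qquad \Tr\{A\sk{y}\}=-2\Upsilon(A)^{\top}y.
\label{eq:skew}
\end{equation}
For a rotation $R\in\mathbb{SO}(3)$, put
$\|R\|_{\rm I}=\frac14\Tr\{\I-R\}\in[0,1]$.

Let $\beta=[\beta_{\Omega}^{\top},\beta_{a}^{\top}]^{\top}$ be a standard
Brownian motion in $\mathbb{R}^{6}$ on a filtered probability space satisfying
the usual conditions. All processes are progressively measurable. The drift $f$
of an It\^o process $dY=f\,dt+h\,d\beta$ is denoted by $\LL Y$. The expression
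$f\,dt+h\,d\beta$ is called a \emph{bounded differential} if $\|f\|$ and
$\|h\|$ are bounded by a deterministic constant.

\section{Problem Formulation}\label{sec:problem}

The attitude $R\in\mathbb{SO}(3)$, position $P\in\mathbb{R}^3$, and linear
velocity $V\in\mathbb{R}^3$ evolve by
\begin{equation}
\dot R=R\sk{\Omega},\qquad \dot P=V,\qquad \dot V=Ra+g,
\label{eq:true}
\end{equation}
where $g$ is gravity, and the angular velocity $\Omega$ and the apparent
acceleration $a$ are locally bounded. The IMU supplies
$\Omega_{m}dt=\Omega\,dt+d\nu_{\Omega}$ and $a_{m}dt=a\,dt+d\nu_{a}$, with
\begin{equation}
d\nu_{\Omega}=n_{\Omega}dt+\Q\,d\beta_{\Omega},\qquad
d\nu_{a}=n_{a}dt+\Q\,d\beta_{a},
\label{eq:noise}
\end{equation}
where $\Q(t)$ is a deterministic nonnegative diagonal matrix. The noise is
described in \cite{HAA} both as bounded and as white. Model \eqref{eq:noise}
contains the two cases, $\Q=0$ and $n_{\Omega}=n_{a}=0$. Let
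$\sigma\in\mathbb{R}^{3}$ collect the suprema over time of the diagonal entries
of $\Q$. The vision unit measures $y_{j}=R^{\top}(p_{j}-P)$ for known fixed
features $p_{1},\ldots,p_{n}$.

\begin{assum}\label{as:features}
The features do not all lie on one line.
\end{assum}

\begin{assum}\label{as:bounded}
$P$, $V$, $n_{\Omega}$, $n_{a}$, and $\Q$ are bounded by deterministic
constants.
\end{assum}

Assumption \ref{as:bounded} is part of the setting of \cite{HAA}, whose
ultimate bound is expressed through $\sigma$ and the suprema $c_{P}$ and
$c_{V}$ of the true trajectory. The next lemma is the classical stopping
argument \cite{Kha,DKW}, proved here for completeness.

\begin{lem}\label{lem:drift}
Let $\zeta$ be a stopping time and let $Y\geq0$ be an It\^o process on
$[0,\zeta)$ with $\Ex[Y(0)]<\infty$ and $\LL Y\leq-cY+C$, where $c>0$ and
$C\geq0$. Then $Y$ is almost surely bounded on $[0,t\wedge\zeta)$ for every
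finite $t$, and
\[
\Ex[Y(t)\mathbf{1}_{\{t<\zeta\}}]\leq\exp(-ct)\Ex[Y(0)]+C/c.
\]
\end{lem}
\begin{proof}
The drift of $\exp(ct)Y$ is at most $C\exp(ct)$. Let $\tau_{k}\uparrow\zeta$
localize its martingale part. Every stopping time $\tau\leq t\wedge\tau_{k}$
then satisfies $\Ex[\exp(c\tau)Y(\tau)]\leq\Ex[Y(0)]+C\exp(ct)/c=:C_{t}$. For
the moment bound, take $\tau=t\wedge\tau_{k}$, keep only the event
$\{t<\tau_{k}\}$, and let $k\to\infty$. Stopping also when $Y\geq m$ gives
$\mathbb{P}\{\sup_{s<t\wedge\zeta}Y(s)>m\}\leq C_{t}/m$, which tends to zero as
$m\to\infty$.
\end{proof}

\subsection{Estimates and Errors}

Let $\hat R$, $\hat P$, $\hat V$, and $\hat\sigma$ be the estimates, with errors
\[
\tilde R=R\hat R^{\top},\qquad \tilde P=P-\tilde R\hat P,\qquad
\tilde V=V-\tilde R\hat V,\qquad \tilde\sigma=\sigma-\hat\sigma.
\]
Given weights $s_{j}>0$ with sum $s_{T}$, put
$p_{c}=s_{T}^{-1}\sum_{j}s_{j}p_{j}$ and
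$M=\sum_{j}s_{j}(p_{j}-p_{c})(p_{j}-p_{c})^{\top}$. Define
\begin{equation}
e_{1}=\tfrac14\Tr\{M(\I-\tilde R)\}\geq0,\qquad
x=\tilde R^{\top}(P-p_{c})-(\hat P-p_{c}),\qquad
v=\tilde R^{\top}V-\hat V,
\label{eq:errors}
\end{equation}
and $e=[e_{1},e_{2},e_{3},e_{4}]^{\top}=[e_{1},x^{\top}]^{\top}$. In
\cite{HAA}, $e_{1}$, $x$, and $v$ are written $\|M\tilde R\|_{\rm I}$,
$\tilde R^{\top}\tilde P_{\varepsilon}$, and $\tilde R^{\top}\tilde V$. Note that
\begin{equation}
\tilde P=\tilde Rx+(\I-\tilde R)p_{c},\qquad \tilde V=\tilde Rv.
\label{eq:back}
\end{equation}
Both $e$ and the innovation $\Upsilon:=\Upsilon(M\tilde R)$ can be computed
from the measurements, because
$M\tilde R=\sum_{j}s_{j}(p_{j}-p_{c})y_{j}^{\top}\hat R^{\top}$ and
$x=s_{T}^{-1}\sum_{j}s_{j}(p_{j}-\hat Ry_{j}-\hat P)$.

\begin{defn}\label{def:sguub}
Let $\mathbb{U}_{s}$ be the set of rotations with trace $-1$. An error signal
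$\chi$ is almost SGUUB in the $q$th moment, over a family of solutions, if the
following holds. For each compact set $\Sigma$ of initial states with
$\tilde R(0)\notin\mathbb{U}_{s}$, there are $\kappa,\tau<\infty$ such that all
solutions of the family starting in $\Sigma$ satisfy
$\Ex[\|\chi(t)\|^{q}]<\kappa$ for $t>\tau$.
\end{defn}

The mean square case is $q=2$. It implies the case $q=1$ used in
\cite[Definition 1]{HAA}.

\section{Guaranteed Performance}\label{sec:ppf}

For $i=1,\ldots,4$, fix $\xi_{i}^{0}\geq\xi_{i}^{\infty}>0$ and
$\ell_{i},\delta_{i}>0$. The performance function \cite{BR} and the associated
boundary are
\[
\xi_{i}(t)=(\xi_{i}^{0}-\xi_{i}^{\infty})\exp(-\ell_{i}t)+\xi_{i}^{\infty},
\qquad b_{i}(t)=\delta_{i}\xi_{i}(t).
\]
On the region $|e_{i}|<b_{i}$, the transformed error and its derivative with
respect to $e_{i}$ are
\begin{equation}
E_{i}=\frac12\ln\frac{b_{i}+e_{i}}{b_{i}-e_{i}},\qquad
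\Delta_{i}=\frac12\Big(\frac{1}{b_{i}+e_{i}}+\frac{1}{b_{i}-e_{i}}\Big).
\label{eq:E}
\end{equation}
Equivalently,
\begin{equation}
e_{i}=b_{i}\tanh E_{i},\qquad \Delta_{i}=\cosh^{2}(E_{i})/b_{i}.
\label{eq:tanh}
\end{equation}
Write $E_{R}=E_{1}$, $E_{P}=[E_{2},E_{3},E_{4}]^{\top}$,
$E=[E_{R},E_{P}^{\top}]^{\top}$, $\Delta_{R}=\Delta_{1}$, and
$\Delta_{P}={\rm diag}(\Delta_{2},\Delta_{3},\Delta_{4})$. The performance
requirement encoded by this transformation is $|e_{i}|<\delta_{i}\xi_{i}$. For
$\delta_{i}\leq1$ it implies the asymmetric bounds \cite[(23), (24)]{HAA} with
$\delta=\delta_{i}$.

\section{Nonlinear Stochastic Navigation Filter}\label{sec:filter}

Written block by block, the filter \cite[(30)]{HAA} and its covariance
estimator are
\begin{equation}
\begin{cases}
d\hat R=\hat R(\sk{\Omega_{m}dt}+S\,dt)-\sk{w_{\Omega}}\hat R\,dt\\
d\hat P=(\hat V-\sk{w_{\Omega}}\hat P-w_{V})\,dt\\
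d\hat V=\hat Ra_{m}dt-(\sk{w_{\Omega}}\hat V+w_{a})\,dt\\
d\hat\sigma=(\phi-k_{\sigma}\gamma_{\sigma}\hat\sigma)\,dt.
\end{cases}
\label{eq:filter}
\end{equation}
Here $S=\frac12(\Q^{2}-\Tr\{\Q^{2}\}\I)$ is the Stratonovich-to-It\^o
correction, which keeps $\hat R$ on $\mathbb{SO}(3)$. The feedback terms are
\begin{equation}
\begin{cases}
w_{\Omega}=-k_{w}(\Delta_{R}E_{R}+1)\Upsilon
-\frac{\Delta_{R}}{4}\frac{e_{1}+2}{e_{1}+1}
\hat R\,{\rm diag}(\hat R^{\top}\Upsilon)\hat\sigma\\
w_{V}=\sk{p_{c}}w_{\Omega}-D,\qquad
D=\frac{k_{v}}{\varepsilon}\Delta_{P}E_{P}+\ell_{P}x\\
w_{a}=-g-K,\qquad
K=k_{a}\big(\frac{k_{v}}{\mu}\Delta_{P}+\I\big)\Delta_{P}E_{P}\\
\phi=\gamma_{\sigma}\frac{e_{1}+2}{8}\Delta_{R}^{2}\exp(E_{R})\,
{\rm diag}(\hat R^{\top}\Upsilon)\hat R^{\top}\Upsilon,
\end{cases}
\label{eq:feedback}
\end{equation}
with arbitrary positive gains $k_{w}$, $k_{v}$, $k_{a}$, $k_{\sigma}$,
$\gamma_{\sigma}$, $\mu$, $\varepsilon$, and $\ell_{P}$.

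The initial state is deterministic and satisfies $|e_{i}(0)|<b_{i}(0)$, so that
the filter is defined. An equation with locally Lipschitz coefficients has a
unique solution until it leaves every compact subset of its domain
\cite[Ch.~V]{Pro}. Hence there is a maximal solution on a random interval
$[0,\zeta)$, and $\zeta<\infty$ only if $(E,v,\hat\sigma)$ is unbounded on
$[0,\zeta)$. Collect all closed loop errors in
\[
\chi=[\|\tilde R\|_{\rm I},e^{\top},E^{\top},\tilde P^{\top},
\tilde V^{\top},\tilde\sigma^{\top}]^{\top}.
\]
The \emph{data} are the gains, boundaries, features, weights, $g$, and the
bounds in Assumption \ref{as:bounded}.

\begin{thm}\label{thm:main}
Let Assumption \ref{as:bounded} hold, and let
$E_{R},E_{P}\in\mathcal{L}_{\infty}$, that is, let there be a constant $\bar E$
such that almost surely
\begin{equation}
|E_{i}(t)|\leq\bar E,\qquad 0\leq t<\zeta,\quad i=1,\ldots,4.
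\label{eq:hyp}
\end{equation}
Then $\zeta=\infty$ almost surely, and
\begin{enumerate}
\item[1)] almost surely,
$|e_{i}(t)|\leq\tanh(\bar E)\,\delta_{i}\xi_{i}(t)<\delta_{i}\xi_{i}(t)$ for
all $t\geq0$ and all $i$;
\item[2)] for each $q\geq2$ there is $C$, depending only on $q$, $\bar E$, and
the data, such that
\begin{equation}
\Ex[\|\chi(t)\|^{q}]\leq C\big(1+\exp(-ct)\|\chi(0)\|^{q}\big),
\qquad c=\min\{1,k_{\sigma}\gamma_{\sigma}\}.
\label{eq:main}
\end{equation}
In particular, over the solutions satisfying \eqref{eq:hyp}, all closed loop
errors are almost SGUUB in every moment.
\end{enumerate}
\end{thm}

\begin{proof}
Since $\tilde R^{\top}=\hat RR^{\top}$, equations \eqref{eq:true} and
\eqref{eq:filter} give
\begin{equation}
d\tilde R^{\top}=-\sk{w_{\Omega}}\tilde R^{\top}dt+dN,\qquad
dN=\hat R(\sk{d\nu_{\Omega}}+S\,dt)R^{\top}.
\label{eq:dR}
\end{equation}
Also, $d\hat P=(\hat V-\sk{w_{\Omega}}(\hat P-p_{c})+D)dt$. The product rule
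applied to \eqref{eq:errors} therefore yields
\begin{equation}
\begin{aligned}
dx&=(v-\sk{w_{\Omega}}x-D)\,dt+d\eta_{x}, &
d\eta_{x}&=dN\,(P-p_{c}),\\
dv&=(-\sk{w_{\Omega}}v-K)\,dt+d\eta_{v}, &
d\eta_{v}&=dN\,V-\hat R\,d\nu_{a}+(\tilde R^{\top}-\I)g\,dt.
\end{aligned}
\label{eq:xv}
\end{equation}
By Assumption \ref{as:bounded} alone, $dN$, $d\eta_{x}$, and $d\eta_{v}$ are
bounded differentials. Subtracting, one finds that $z=v-x$ satisfies
\begin{equation}
dz=-(\I+\sk{w_{\Omega}})z\,dt
+\underbrace{(D-K-x)\,dt+d\eta_{v}-d\eta_{x}}_{f\,dt+h\,d\beta}.
\label{eq:z}
\end{equation}

Now use \eqref{eq:hyp}. By \eqref{eq:tanh}, claim 1) holds on $[0,\zeta)$, and
$\Delta_{i}\leq\cosh^{2}(\bar E)/b_{i}(\infty)$. Since $\Upsilon$ is bounded on
$\mathbb{SO}(3)$, the signals $x$, $D$, $K$, and $\phi$ are bounded in terms of
$\bar E$ and the data. Hence there are constants $\bar\phi$ and $\rho$ with
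$\|\phi\|\leq\bar\phi$ and $\|f\|^{2}+(q-1)\|h\|^{2}\leq\rho^{2}$. Solving the
last line of \eqref{eq:filter} gives
\begin{equation}
\|\hat\sigma(t)\|\leq\exp(-k_{\sigma}\gamma_{\sigma}t)\|\hat\sigma(0)\|
+\bar\phi/(k_{\sigma}\gamma_{\sigma}).
\label{eq:sigma}
\end{equation}
Because $z^{\top}\sk{w_{\Omega}}z=0$, It\^o's formula gives
\begin{equation}
\LL\|z\|^{q}
\leq q\|z\|^{q-2}\Big(-\|z\|^{2}+z^{\top}f+\frac{q-1}{2}\|h\|^{2}\Big)
\leq\frac q2\|z\|^{q-2}(\rho^{2}-\|z\|^{2})
\leq\rho^{q}-\|z\|^{q}.
\label{eq:ito}
\end{equation}
The second step uses $2z^{\top}f\leq\|z\|^{2}+\|f\|^{2}$. The third holds
because the convex function $s\mapsto s^{q/2}$ lies above its tangent at
$s=\|z\|^{2}$.

By Lemma \ref{lem:drift}, $z$ is almost surely bounded on each interval
$[0,t\wedge\zeta)$. So are $E$, $\hat\sigma$, and $v=z+x$, whence
$\zeta=\infty$. The same lemma then gives
\begin{equation}
\Ex[\|z(t)\|^{q}]\leq\exp(-t)\|z(0)\|^{q}+\rho^{q}.
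\label{eq:zbound}
\end{equation}
Finally, by \eqref{eq:back}, the quantities $1+\|\chi\|$ and
$1+\|z\|+\|\hat\sigma\|$ are each at most a constant multiple of the other.
Thus \eqref{eq:sigma} and \eqref{eq:zbound} prove \eqref{eq:main}, and
Definition \ref{def:sguub} holds with $\kappa=2C$.
\end{proof}

\begin{rem}
Theorem \ref{thm:main} contains \cite[Theorem 1]{HAA}. The further hypotheses
made there, Assumption \ref{as:features} and
$\tilde R(0)\notin\mathbb{U}_{s}$, are not needed once \eqref{eq:hyp} is given.
The proof in \cite{HAA} also uses $\mathcal{L}_{\infty}$ as a deterministic
bound, and its constants also depend on that bound, because $\max\Delta_{P}$
enters its gain conditions and its decay rate. The error equations
\cite[(33)]{HAA} omit $S$, and the expanded filter \cite[(31)]{HAA} counts
gravity twice. Either change affects only the bounded differentials in
\eqref{eq:xv}, so the estimates above apply to those equations as well.
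\end{rem}

\begin{rem}\label{rem:stop}
Without \eqref{eq:hyp}, fix any $\bar E>\max_{i}|E_{i}(0)|$. Let $\bar\zeta$ be
the smaller of $\zeta$ and the first time at which $\max_{i}|E_{i}|=\bar E$.
The same proof, run on $[0,\bar\zeta)$, bounds
$\Ex[\|\chi(t)\|^{q}\mathbf{1}_{\{t<\bar\zeta\}}]$ by the right side of
\eqref{eq:main}.
\end{rem}

\section{Guaranteed Performance under White Noise}\label{sec:white}

The proof of the theorem of \cite{HAA} is now complete. This section asks when
its hypothesis holds and how it can be replaced. Condition \eqref{eq:hyp} makes
the feedback bounded, whereas confining a diffusion generally requires feedback
that diverges at the boundary \cite{NH}. For this filter the obstruction takes
the following form.

\begin{prop}\label{prop:white}
Let Assumption \ref{as:bounded} hold, and let $\Q(t)\geq q_{0}\I$ on $[0,1]$
for some $q_{0}>0$. Then no constant $\bar E$ satisfies \eqref{eq:hyp} almost
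surely.
\end{prop}
\begin{proof}
Otherwise $\zeta=\infty$ and $x$, $D$, $K$ are bounded, as shown above. Let
$O(t)\in\mathbb{SO}(3)$ solve $\dot O=-\sk{w_{\Omega}}O$ with $O(0)=\I$. By
\eqref{eq:xv}, both $d(O^{\top}x)-O^{\top}v\,dt$ and $d(O^{\top}v)$ are bounded
differentials. Fix $u\in\mathbb{R}^{3}$. The process $\Q^{-1}\hat R^{\top}Ou$
is bounded on $[0,1]$, so Girsanov's theorem \cite[Ch.~III]{Pro} provides an
equivalent probability under which $\beta_{\Omega}$ and
$\beta_{a}+\int_{0}^{t\wedge1}\Q^{-1}\hat R^{\top}Ou\,ds$ form a Brownian
motion. Under it all almost sure bounds persist. On $[0,1]$ the drift of
$O^{\top}v$ increases by $u$, and the equation for $O^{\top}x$ is unchanged.
Integrating twice shows that the new expectation of $O(1)^{\top}x(1)$ is $u/2$
plus a vector bounded independently of $u$. For large $\|u\|$ this contradicts
the bound on $x$.
\end{proof}

Under nondegenerate white noise, the estimate of Theorem \ref{thm:main} is
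therefore informative only in the stopped form of Remark \ref{rem:stop}. The
variable $z$ also leads to a result with no hypothesis on $E$. Let
$\underline\lambda$ be the least eigenvalue of $\Mb=\Tr\{M\}\I-M$. It is
positive under Assumption \ref{as:features}, since
$u^{\top}\Mb u=\sum_{j}s_{j}\|u\times(p_{j}-p_{c})\|^{2}$.

\begin{thm}\label{thm:free}
Let Assumptions \ref{as:features} and \ref{as:bounded} hold, let
$\hat\sigma(0)$ have nonnegative entries, and let
\begin{equation}
\delta_{1}\xi_{1}^{0}<\underline\lambda/2.
\label{eq:threshold}
\end{equation}
Then, almost surely, $\zeta=\infty$ and $|e_{i}(t)|<\delta_{i}\xi_{i}(t)$ for
all $t\geq0$ and all $i$. Moreover,
\[
\Ex[\|\chi(t)\|^{2}]\leq C(1+\exp(-ct)Y_{0}),
\]
where $c,C>0$ depend only on the data and $Y_{0}$ is a continuous function of
the initial errors inside the boundaries. If $\Q=0$, then \eqref{eq:hyp} holds
for some $\bar E$.
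\end{thm}
\begin{proof}
See Appendix A.
\end{proof}

\begin{rem}
By \eqref{eq:axis} below, $e_{1}(0)<\underline\lambda/2$ implies
$\tilde R(0)\notin\mathbb{U}_{s}$, and the two conditions are equivalent when
$M$ is a multiple of $\I$. For other $M$, condition \eqref{eq:threshold}
excludes some initial attitudes outside $\mathbb{U}_{s}$.
\end{rem}

\section{Conclusion}\label{sec:concl}

The stability theorem of \cite{HAA} has been reduced to the first order
equation \eqref{eq:z} and the single estimate \eqref{eq:ito}. Along bounded
trajectories and with bounded transformed errors, it holds for all positive
gains and in every moment. A deterministic bound on the transformed errors is
incompatible with nondegenerate white noise, but under the conditions of
Theorem \ref{thm:free} the prescribed performance and the mean square bound
hold without it. Whether \eqref{eq:threshold} can be dropped under white noise
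is not settled here, and no claim is made that the ultimate bounds vanish with
the noise.

\subsection*{Appendix A}
\begin{center}
\textbf{Proof of Theorem \ref{thm:free}}
\end{center}

The argument combines two known devices: a reciprocal barrier \cite{NH} for the
attitude, and an energy with a position-velocity cross term, as used for
Langevin equations \cite{MSH}. All computations take place on $[0,\zeta)$,
where \eqref{eq:dR}--\eqref{eq:z} hold and $e$ is bounded. The positive
constants $c$ and $C$ depend only on the data and may change at each occurrence.

\emph{Attitude.} Write $\tilde R=\exp(\theta\sk{u})$ with $\|u\|=1$ and
$0\leq\theta\leq\pi$. Rodrigues' formula gives the first identity below.
Differentiating it in $\theta$ and using \eqref{eq:skew} gives the second:
\begin{equation}
e_{1}=\tfrac14(1-\cos\theta)\,u^{\top}\Mb u,\qquad
\Upsilon^{\top}u=\tfrac12\sin\theta\;u^{\top}\Mb u.
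\label{eq:axis}
\end{equation}
If $0<e_{1}<\underline\lambda/2$, then $0<\theta<\pi$ and so $\Upsilon\neq0$.
By \eqref{eq:threshold} and compactness, $\|\Upsilon\|\geq c$ whenever
$b_{1}(\infty)/2\leq e_{1}\leq b_{1}(0)$.

Let $r=b_{1}-e_{1}\in(0,b_{1}(0)]$ be the distance to the boundary. From
\eqref{eq:E} and $e_{1}\geq0$,
\begin{equation}
E_{R}\geq0,\qquad \frac{1}{2r}\leq\Delta_{R}\leq\frac1r,\qquad
\frac{b_{1}(\infty)}{r}\leq\exp(2E_{R})\leq\frac{2b_{1}(0)}{r}.
\label{eq:r}
\end{equation}
By \eqref{eq:skew} and \eqref{eq:dR}, $dr$ equals
$-\frac12\Upsilon^{\top}w_{\Omega}dt$ plus a bounded differential. The entries
of $\phi$ are nonnegative, so those of $\hat\sigma$ remain nonnegative.
Consequently
$\Upsilon^{\top}\hat R\,{\rm diag}(\hat R^{\top}\Upsilon)\hat\sigma\geq0$, and
$-\frac12\Upsilon^{\top}w_{\Omega}\geq k_{w}E_{R}\|\Upsilon\|^{2}/(4r)$. It\^o's
formula, with the exponent chosen for use in \eqref{eq:a2}, gives
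\begin{equation}
\LL r^{-18}+r^{-18}\leq r^{-20}\big(C-cE_{R}\|\Upsilon\|^{2}\big)\leq C.
\label{eq:a1}
\end{equation}
For the last step, note that $\|\Upsilon\|\geq c$ when $r\leq b_{1}(\infty)/2$,
and that $E_{R}\to\infty$ uniformly as $r\to0$ by \eqref{eq:r}. The bracket is
thus negative for $r$ below a fixed positive level, and $r^{-20}$ is bounded
above that level.

\emph{Covariance estimate.} By \eqref{eq:feedback} and \eqref{eq:r},
$\|\phi\|\leq Cr^{-3}$ and $\|w_{\Omega}\|\leq C(r^{-2}+r^{-1}\|\hat\sigma\|)$.
Since $r$ is bounded above, Young's inequality yields
\begin{equation}
\LL\|\hat\sigma\|^{6}\leq-k_{\sigma}\gamma_{\sigma}\|\hat\sigma\|^{6}+Cr^{-18},
\qquad \|w_{\Omega}\|^{3}\leq C(r^{-18}+\|\hat\sigma\|^{6}).
\label{eq:a2}
\end{equation}

\emph{Position and velocity.} For $i=2,3,4$, let $K_{i}$ and $D_{i}$ be the
entries of $K$ and $D$ belonging to $e_{i}$, viewed as functions of
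$(t,e_{i})$. Define
\[
U_{i}=k_{a}\int_{0}^{E_{i}}\Big(\frac{k_{v}\cosh^{2}s}{\mu b_{i}}+1\Big)s\,ds,
\qquad H=\frac12\|z\|^{2}+\sum_{i=2}^{4}U_{i}.
\]
Then $\partial_{e_{i}}U_{i}=K_{i}$ and
$\frac12k_{a}E_{i}^{2}\leq U_{i}\leq C\Delta_{i}E_{i}^{2}$. From \eqref{eq:E}
and \eqref{eq:tanh},
\[
1+E_{i}^{2}\leq C\Delta_{i},\qquad
\partial_{e_{i}}\Delta_{i}=2\Delta_{i}^{2}e_{i}/b_{i},\qquad
\partial_{t}E_{i}=-\Delta_{i}e_{i}\dot b_{i}/b_{i},
\]
where $|\dot b_{i}/b_{i}|\leq\ell_{i}$. Hence
$|K_{i}|\leq C\Delta_{i}^{2}|E_{i}|$ and
$|\partial_{t}U_{i}|\leq C(|K_{i}|+U_{i})$. As every term of $K_{i}$ and
$D_{i}$ has the sign of $e_{i}$, one obtains
\begin{equation}
\begin{gathered}
1+U_{i}+|\partial_{t}U_{i}|+|K_{i}|+D_{i}^{2}\leq C\Delta_{i}^{3},\qquad
|\partial_{e_{i}}K_{i}|\leq C\Delta_{i}^{3}(1+|E_{i}|),\\
K_{i}D_{i}\geq c\Delta_{i}^{3}E_{i}^{2},\qquad
|K_{i}|\,\|w_{\Omega}\|\leq C\Delta_{i}^{3}|E_{i}|^{3/2}+\|w_{\Omega}\|^{3},
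\end{gathered}
\label{eq:list}
\end{equation}
the last by Young's inequality. Apply It\^o's formula to $H$, using
\eqref{eq:z} and the first line of \eqref{eq:xv} with $v=z+x$. The terms
$-z^{\top}K$ and $K^{\top}z$ cancel, leaving
\[
\LL H\leq-\|z\|^{2}+\|z\|(\|D\|+C)+C+\sum_{i=2}^{4}
\Big(-K_{i}D_{i}+C|K_{i}|(1+\|w_{\Omega}\|)+|\partial_{t}U_{i}|
+C|\partial_{e_{i}}K_{i}|\Big).
\]
Since $\|z\|(\|D\|+C)\leq\frac12\|z\|^{2}+\|D\|^{2}+C^{2}$, the bounds
\eqref{eq:list} give
\begin{equation}
\LL H+H\leq C\|w_{\Omega}\|^{3}+\sum_{i=2}^{4}\Delta_{i}^{3}
\big(C+C|E_{i}|^{3/2}-cE_{i}^{2}\big)\leq C\|w_{\Omega}\|^{3}+C.
\label{eq:a3}
\end{equation}
Indeed, each bracket is negative for large $|E_{i}|$, and otherwise
$\Delta_{i}$ is bounded by \eqref{eq:tanh}.

\emph{Combining the estimates.} Put $Y=H+A\|\hat\sigma\|^{6}+Br^{-18}$.
Choosing first $A$ and then $B$ large, \eqref{eq:a1}, \eqref{eq:a2}, and
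\eqref{eq:a3} give $\LL Y\leq-cY+C$. By \eqref{eq:back}, \eqref{eq:r}, and
$U_{i}\geq\frac12k_{a}E_{i}^{2}$, one has $\|\chi\|^{2}\leq C(1+Y)$.
Lemma \ref{lem:drift} now shows that $\zeta=\infty$ almost surely, so the
boundaries are never reached. It also gives the mean square bound with
$Y_{0}=Y(0)$. If $\Q=0$, then $\dot Y\leq-cY+C$ along each path. Hence
$Y\leq Y(0)+C/c$, which implies \eqref{eq:hyp}. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{BB} A. Barrau and S. Bonnabel, ``The invariant extended Kalman filter
as a stable observer,'' \emph{IEEE Trans. Automat. Control}, vol.~62, no.~4,
pp.~1797--1812, 2017.

\bibitem{WT} M. Wang and A. Tayebi, ``Hybrid nonlinear observers for inertial
navigation using landmark measurements,'' arXiv:1906.04689, 2019.

\bibitem{ACC} H. A. Hashim, ``GPS-denied navigation: Attitude, position, linear
velocity, and gravity estimation with nonlinear stochastic observer,'' in
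\emph{Proc. American Control Conference}, 2021, arXiv:2104.09920.

\bibitem{HAA} H. A. Hashim, M. Abouheaf, and M. A. Abido, ``Geometric
stochastic filter with guaranteed performance for autonomous navigation based
on IMU and feature sensor fusion,'' \emph{Control Engineering Practice},
vol.~116, p.~104926, 2021. Equation numbers refer to arXiv:2108.11866.

\bibitem{BR} C. P. Bechlioulis and G. A. Rovithakis, ``Robust adaptive control
of feedback linearizable MIMO nonlinear systems with prescribed performance,''
\emph{IEEE Trans. Automat. Control}, vol.~53, no.~9, pp.~2090--2099, 2008.

\bibitem{UWB} H. A. Hashim, A. E. E. Eltoukhy, and K. G. Vamvoudakis, ``UWB
ranging and IMU data fusion: Overview and nonlinear stochastic filter for
inertial navigation,'' arXiv:2308.13393, 2023.

\bibitem{Lue} D. G. Luenberger, ``An introduction to observers,''
\emph{IEEE Trans. Automat. Control}, vol.~16, no.~6, pp.~596--602, 1971.

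\bibitem{Lan} E. Landau, ``Einige Ungleichungen f\"ur zweimal differentiierbare
Funktionen,'' \emph{Proc. London Math. Soc. (2)}, vol.~13, pp.~43--49, 1914.

\bibitem{Kha} R. Khasminskii, \emph{Stochastic Stability of Differential
Equations}, 2nd ed. Springer, 2012.

\bibitem{DKW} H. Deng, M. Krsti\'c, and R. J. Williams, ``Stabilization of
stochastic nonlinear systems driven by noise of unknown covariance,''
\emph{IEEE Trans. Automat. Control}, vol.~46, no.~8, pp.~1237--1253, 2001.

\bibitem{Pro} P. E. Protter, \emph{Stochastic Integration and Differential
Equations}, 2nd ed. Springer, 2005.

\bibitem{NH} Y. Nishimura and K. Hoshino, ``Control barrier functions for
stochastic systems and safety-critical control designs,'' arXiv:2209.08728,
2022.

\bibitem{MSH} J. C. Mattingly, A. M. Stuart, and D. J. Higham, ``Ergodicity for
SDEs and approximations: Locally Lipschitz vector fields and degenerate
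noise,'' \emph{Stochastic Process. Appl.}, vol.~101, no.~2, pp.~185--232, 2002.

\end{thebibliography}

\end{document}
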